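# A Short Proof of Optimal Edge Augmentation under the Zero Forcing Bound in Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abbas, Shabbir, Yazıcıoğlu and Koutsoukos gave an algorithm that adds as many edges as possible to a directed network without lowering its zero forcing bound on strong structural controllability. They also gave a formula for the resulting number of edges. We prove their theorem from one inequality on closed neighborhoods: the formula is read off from its right-hand side, and the algorithm turns it into an equality. The algorithm also leaves the derived set unchanged, except when that set omits exactly one node. In that case, the original claim of exact preservation fails, and we determine the correct optimum. Finally, we give a short proof of their description of the densest augmentations that preserve a given finite distance of at least two between two nodes.

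**Index Terms:** Edge augmentation, zero forcing, strong structural controllability, graph distances.

## I. Introduction

Additional links can make a multi-agent network more robust, but they can also make it harder to control from a fixed set of leaders. It is therefore natural to ask how many links can be added before a guarantee of controllability is lost. One such guarantee is the zero forcing (ZF) bound, which is the size of the set derived from the leaders by a coloring process.

Abbas, Shabbir, Yazıcıoğlu and Koutsoukos [1, Theorem 3.4] answered this question for the ZF bound. For a directed graph with $n$ nodes, $m$ leaders and a derived set of size $r$, a densest augmentation that does not lower the bound has

$$
F=\frac{r(r+1)}{2}-\frac{m(m+1)}{2}+(m+n-r)n-n \tag{1}
$$

edges, and their algorithm finds one. This paper makes three contributions.

1) We obtain the feasibility of the algorithm, its optimality and formula (1) from a single count (Theorem 3.1).

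2) We settle the stricter requirement that the derived set keep *exactly* its size. The same algorithm and formula apply when $r\ne n-1$. When $r=n-1\ge1$, the algorithm enlarges the derived set, contrary to [1, Proposition 3.2], and the optimum is $F-m$ (Proposition 3.2).

3) We give a short proof of the other theorem established in [1], which describes the densest augmentations preserving one distance $k$, where $2\le k<\infty$ (Theorem 4.1).

The proof in [1] is the only earlier proof of the general ZF result that we know of. It replays the coloring process in the output, counts the edges that the algorithm inserts, counts the edges missing from an optimal graph, and then identifies two different quadratic expressions. Our proof rests on the same elementary property of the coloring rule, and our inequality is the complement of their count of missing edges. The saving comes from writing the rule as an inclusion of sets, which the algorithm makes an equality. Feasibility is then immediate, and the second count and the algebraic comparison disappear.

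The case $r=n$ was treated earlier by Mousavi, Haeri and Mesbahi [2], using forcing chains, time functions and what they call perfect graphs. The idea of adding every edge compatible with a list of forces, and observing that the total does not depend on the list, appears there [2, Lemma 2]. We use this idea without those constructions. The first term of our count is the familiar minimum degree bound for zero forcing (see [3]). The undirected version of Theorem 4.1 is [4, Theorem 3.1], and the use of distance layers in such extremal problems goes back at least to Ore [5].

## II. Preliminaries and Problem Description

All graphs are directed and have the same node set $V$, with $n=|V|\ge2$. An edge is an ordered pair of distinct nodes, and $E(H)$ is the edge set of $H$. We write $G\subseteq H$ when $E(G)\subseteq E(H)$. If $(v,u)\in E(H)$, then $v$ is an *in-neighbor* of $u$. The *closed neighborhood* $\mathcal N_H[u]$ consists of $u$ and its in-neighbors, so

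$$
|E(H)|+n=\sum_{u\in V}|\mathcal N_H[u]|. \tag{2}
$$

The length of a shortest directed path from $u$ to $v$ is $d_H(u,v)$, which is infinite if there is no such path.

### A. System Model and Strong Structural Controllability

Fix a set $V_\ell\subseteq V$ of $m$ leaders. The network on $G$ follows $\dot x=-L_wx+Bu$. Here, $L_w$ is the Laplacian of $G$ for positive edge weights $w$, an edge $(p,q)$ means that $q$ influences $p$, and the columns of $B$ are the unit vectors of the leaders.

Let $\gamma(G)$ be the least dimension of the controllable subspace over all choices of $w$. The quantity $\zeta(G)$ defined in Section III satisfies $\zeta(G)\le\gamma(G)$ (see [6] and [1, Theorem 3.1]). This inequality motivates the problem, but none of our proofs uses it.

### B. Problem Formulation

**Problem.** Given $G$ and $V_\ell$, maximize $|E(H)|$ over all graphs $H\supseteq G$ with $\zeta(H)\ge\zeta(G)$.

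In the *exact version* of the problem, the constraint is $\zeta(H)=\zeta(G)$. The problem formulation in [1] asks that a lower bound be maintained, while its Theorem 3.4 speaks of preserving the size of the derived set. We therefore treat both versions.

## III. Adding Edges under the Zero Forcing Bound

### A. The Zero Forcing Process

Color the leaders black and all other nodes white. A black node with exactly one white in-neighbor may *infect* that neighbor, turning it black. We record successive infections as follows.

**Definition** *(Run)*. A run in $H$ is a sequence $(u_1,v_1),\dots,(u_t,v_t)$, possibly empty, with the following property. Put $S_i=V_\ell\cup\{v_1,\dots,v_i\}$. Then, for $1\le i\le t$, we have $u_i\in S_{i-1}$, $v_i\notin S_{i-1}$ and

$$
v_i\in\mathcal N_H[u_i]\subseteq S_i. \tag{3}
$$

A run is *complete* if it cannot be extended.

Thus $u_i$ infects $v_i$ at step $i$, and $S_i$ is the set of $m+i$ nodes that are black after this step. Only condition (3) depends on the graph.

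**Definition** *(Derived Set)*. The derived set $\operatorname{dset}(H)$ is the final black set of a complete run in $H$, and $\zeta(H)=|\operatorname{dset}(H)|$.

It is standard that this set does not depend on the run [7]. Indeed, let $S$ be the final set of one complete run. If another run first left $S$ at step $i$, then $u_i\in S$ would have $v_i$ as its only in-neighbor outside $S$, contradicting completeness. Hence the final sets of any two complete runs contain each other.

### B. Edge Augmentation Algorithm and Its Optimality

The following is Algorithm 1 of [1].

> **Algorithm 1.** Input: a graph $G$ and leaders $V_\ell$.
>
> 1. Color the leaders black and the other nodes white.
> 2. While some black node $u$ has exactly one white in-neighbor $v$, let $u$ infect $v$, and then add all missing edges from black nodes to $u$.
> 3. For each node $u$ that made no infection, add all missing edges into $u$.
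> 4. Return the resulting graph $G^*$.

Edges added in line 2 start at black nodes, so they have no effect on the loop. The loop therefore performs a complete run in $G$.

**Theorem 3.1.** *Let $\Delta=\operatorname{dset}(G)$ and $r=|\Delta|$. Let $F$ be given by (1), and let $G^*$ be any output of Algorithm 1.*

*(a) Every graph $H$ with $\zeta(H)\ge r$ has at most $F$ edges.*

*(b) The graph $G^*$ contains $G$, has exactly $F$ edges, and satisfies $\operatorname{dset}(G^*)\supseteq\Delta$.*

*(c) If $r\ne n-1$, then $\operatorname{dset}(G^*)=\Delta$.*

*Thus $G^*$ always solves the Problem, and it solves the exact version whenever $r\ne n-1$.*

*Proof.* (a) Take any run of length $r-m$ in $H$. The nodes $u_i$ are distinct, since a node has no white in-neighbor once it has infected. By (3), $|\mathcal N_H[u_i]|\le m+i$. Each of the other $n-r+m$ closed neighborhoods has at most $n$ elements. Hence, by (2),

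$$
|E(H)|+n\;\le\;\sum_{j=m+1}^{r}j+(n-r+m)\,n\;=\;F+n. \tag{4}
$$

(b) Take $H=G$ and the run performed by the algorithm, which ends at $\Delta$. The algorithm enlarges each $\mathcal N[u_i]$ to $S_i$ and every other closed neighborhood to $V$. This makes (4) an equality. It also keeps (3) true, so the same sequence is a run in $G^*$.

(c) At the end of this run in $G^*$, each $u_i$ has no white in-neighbor, and every other black node has exactly $n-r$. If $n-r\ne1$, the run is complete. ∎

### C. Exact Preservation with One White Node

The restriction in (c) is necessary. If $G$ has two nodes, one leader and no edges, then $r=1$. Algorithm 1 adds both possible edges, after which the leader infects the other node. The argument for [1, Proposition 3.2] shows that the old infections remain possible, but it does not exclude a further one. The next result settles the exact version in this remaining case.

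**Proposition 3.2.** *In the setting of Theorem 3.1, suppose that $\Delta=V\setminus\{z\}$. Then $\operatorname{dset}(G^*)=V$. The optimum of the exact version is $F-m$, and it is attained by deleting from $G^*$ all edges that leave $z$.*

*Proof.* Since $\Delta$ is nonempty, $m\ge1$. Any run of length $r-m$ ends with exactly $m$ black nodes that have made no infection. For the run of the algorithm, these are precisely the nodes receiving an edge from $z$ in $G^*$. Any of them can infect $z$, so $\operatorname{dset}(G^*)=V$.

Now let $\zeta(H)=n-1$, and take a complete run in $H$. The one node left white has no outgoing edge, since otherwise it could be infected. The $m$ black nodes that made no infection therefore contribute at most $n-1$ each to (4), rather than $n$. This gives $|E(H)|\le F-m$.

Taking $H=G$ shows that $z$ has no outgoing edge in $G$. Deleting the $m$ edges that leave $z$ in $G^*$ thus retains $G$, keeps (3) true, and prevents $z$ from being infected. The resulting graph has $F-m$ edges and derived set $\Delta$. ∎

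**Remark 3.3.** Inequality (4) holds term by term. If $\zeta(H)\ge r$ and $i\le r-m$, the $i$ nodes $u_1,\dots,u_i$ all have in-degree at most $m+i-1$. Hence the in-degrees of $H$, listed in nondecreasing order, are bounded entrywise by

$$
m,\ m+1,\ \dots,\ r-1,\ \underbrace{n-1,\ \dots,\ n-1}_{n-r+m}.
$$

These are exactly the in-degrees of $G^*$, so Algorithm 1 maximizes all entries of this list simultaneously.

## IV. Adding Edges under a Distance Constraint

The second controllability bound considered in [1] depends on distances to the leaders. It leads to the problem of adding as many edges as possible while keeping one distance fixed.

**Definition** *(Clique Chains)*. Let $V_0,\dots,V_k$ be a partition of $V$, and consider pairs $(u,v)$ of distinct nodes with $u\in V_i$ and $v\in V_j$. As in [1, Fig. 4], the *directed clique chain* $\mathcal C_k$ has as edges the pairs with $|i-j|\le1$. The *directed modified clique chain* $\mathcal M_k$ has the pairs with $j\le i$.

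The edges of $\mathcal C_k\cup\mathcal M_k$ are thus exactly the pairs with $j\le i+1$.

The next result is [1, Theorem 4.3], with the range of $k$ made explicit. The proof there first shows that every node of an optimal graph lies on a shortest path from $a$ to $b$. We avoid this step by using a potential function, the standard certificate for a lower bound on distance.

**Theorem 4.1.** *Let $d_G(a,b)=k$ with $2\le k<\infty$. Let $G'\supseteq G$ have the maximum number of edges subject to $d_{G'}(a,b)=k$. Then $G'=\mathcal C_k\cup\mathcal M_k$ for a partition $V_0=\{a\},V_1,\dots,V_k=\{b\}$ of $V$.*

*Proof.* Put $f(b)=k$ and $f(v)=\min\{d_{G'}(a,v),\,k-1\}$ for $v\ne b$, and let $V_i=f^{-1}(i)$. Then $V_0=\{a\}$, $V_k=\{b\}$, and a shortest path from $a$ to $b$ meets every $V_i$. Let $H=\mathcal C_k\cup\mathcal M_k$ for this partition. Its edges are the pairs $(u,v)$ of distinct nodes with

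$$
f(v)\le f(u)+1. \tag{5}
$$

Every edge $(u,v)$ of $G'$ satisfies (5). This is immediate if $f(u)\ge k-1$, and otherwise

$$
f(v)\le d_{G'}(a,v)\le d_{G'}(a,u)+1=f(u)+1.
$$

Thus $G'\subseteq H$, which gives $d_H(a,b)\le k$. Summing (5) along a path gives $d_H(a,b)\ge k$. By the maximality of $G'$, we have $G'=H$. ∎

**Remark 4.2.** For $k\le1$, the optimal graph is the complete directed graph, and a partition of the stated form exists only if $n=k+1$.

## V. Conclusion

The node that makes the $i$th infection has its closed neighborhood inside a set of $m+i$ nodes. Summing over all nodes gives the edge formula of [1], and the algorithm of [1] attains every term of the sum. The same count solves the exact version, whose optimum is smaller by $m$ when the derived set omits exactly one node. These results concern the ZF bound and a single distance. They do not determine the densest augmentation that preserves $\gamma(G)$ itself.

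## References

Statements and numbering cited from [1], [2] and [4] refer to the arXiv versions.

[1] W. Abbas, M. Shabbir, Y. Yazıcıoğlu, and X. Koutsoukos, "Edge augmentation with controllability constraints in directed Laplacian networks," *IEEE Control Systems Letters*, vol. 6, 2022. arXiv:2105.06011.

[2] S. S. Mousavi, M. Haeri, and M. Mesbahi, "Strong structural controllability of networks under time-invariant and time-varying topological perturbations," arXiv:1904.09960, 2019.

[3] R. Davila and F. Kenter, "Bounds for the zero-forcing number of graphs with large girth," arXiv:1406.0482, 2014.

[4] W. Abbas, M. Shabbir, H. Jaleel, and X. Koutsoukos, "Improving network robustness through edge augmentation while preserving strong structural controllability," in *American Control Conference*, 2020. arXiv:2003.05490.

[5] O. Ore, "Diameters in graphs," *Journal of Combinatorial Theory*, vol. 5, pp. 75–81, 1968.

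[6] N. Monshizadeh, M. K. Camlibel, and H. L. Trentelman, "Strong targeted controllability of dynamical networks," in *IEEE Conference on Decision and Control*, 2015.

[7] AIM Minimum Rank – Special Graphs Work Group, "Zero forcing sets and the minimum rank of graphs," *Linear Algebra and its Applications*, vol. 428, no. 7, pp. 1628–1648, 2008.
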